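\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\probb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Hh}{\mathcal{H}}

\title{The Exact Delay Price of Polynomial-complexity Scheduling for SCFDMA Uplinks with Worst-case Channels (Technical Report)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much buffer a single-carrier uplink needs when its scheduler must run in polynomial time. There are $n$ users, each with at most $M\ge2$ arrivals per timeslot. Both $M$ and the largest sub-band rate are constants. The channel is arbitrary, except that in every timeslot some single-carrier allocation offers each user $rM$ packets. Exhaustive search therefore needs no buffer.

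Let $r=\lceil n^\gamma\rceil$, where $\gamma\in(0,1)$ is rational and $1/(2\gamma)$ is not an integer. Unless P${}={}$NP, the smallest buffer that a deterministic online polynomial-time scheduler can guarantee for large $n$ is exactly $M\lfloor1/(2\gamma)\rfloor$ packets. For a sufficiently large constant $r$, it is $\Theta(\log n)$. For $r=\lceil n^\gamma\rceil$ and channels that are i.i.d.\ in time with exponentially rare outages, we also find the best overflow rate function that can be guaranteed in polynomial time, assuming NP${}\not\subseteq{}$P/poly.

These values do not change when a user may hold up to $M-1$ clusters of sub-bands. With $M$ clusters, a constant $r$ suffices to keep all queues empty.
\end{abstract}

\begin{IEEEkeywords}
Uplink scheduling, single-carrier FDMA, complexity--delay tradeoff, Weigh-and-serve
\end{IEEEkeywords}

\section{Introduction}

Real-time wireless traffic needs short queues, and the scheduler that keeps them short has little time to compute. On an uplink that uses single-carrier frequency division multiple access (SCFDMA), these two needs are in tension. Each user must receive consecutive frequency sub-bands, so a user who wants two good sub-bands must also take everything between them.

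Bodas and Sadiq~\cite{BS} proved that this constraint makes the MaxWeight and packet-draining problems NP-complete. They then gave a polynomial-time scheduler whose overflow probability decays exponentially in the number of users, for arrivals and rates that are i.i.d.\ across users, sub-bands and time. Their results leave open what the hardness costs in \emph{delay}. A scheduler need not solve any timeslot exactly. It can approximate, use spare capacity, and make up later for the users it misses.

We answer this question for worst-case channels with bounded rates. Each of $n$ users receives at most $M$ packets per timeslot, for a constant $M\ge2$. We call a channel \emph{$r$-provisioned} if some single-carrier allocation offers every user $rM$ packets. If this holds in every timeslot, exhaustive search keeps all queues empty without any knowledge of the future. Any unavoidable backlog is then due to computation alone.

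Our main contribution is a scheduler, called Weigh-and-serve (WS), and a matching lower bound. Unless P${}={}$NP, the best buffer guarantee of a deterministic online polynomial-time scheduler is
\[
(1+o(1))\,M\,\frac{\log n}{2\log r}
\]
when $r\to\infty$ and $r=n^{o(1)}$. When $r=\lceil n^\gamma\rceil$ and $1/(2\gamma)$ is not an integer, the two bounds agree to the packet, at $M\lfloor1/(2\gamma)\rfloor$ (Corollary~\ref{law}). For example, at $r=\lceil n^{1/5}\rceil$ a buffer of $2M$ packets suffices for large $n$, and a buffer of $2M-1$ does not. Knowing the channel in advance can lower $M\lfloor1/(2\gamma)\rfloor$ by at most a fraction $1/M$ (Theorem~\ref{offline}). For the same $r$ and random channels with rare outages, the best guaranteed rate function is shifted by exactly $M\lfloor1/(2\gamma)\rfloor$ packets, unless NP${}\subseteq{}$P/poly (Theorem~\ref{rate}).

Two lessons follow, under the same complexity assumptions. (i)~On general channels, no constant amount of spare capacity buys a buffer guarantee independent of $n$. Some restriction on the channel, such as the one in~\cite{BS}, is necessary. (ii)~Clustered SCFDMA removes this obstacle exactly when the number of clusters per user reaches the burst size $M$.

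\section{Related Work}

The small-buffer rate function for many users and many channels was studied for the OFDMA downlink by Bodas, Shakkottai, Ying and Srikant~\cite{BSYS09,BSYS11}. Optimal delay exponents for ON-OFF channels appear in~\cite{Ji}, and time-correlated channels are treated in~\cite{Qian}. Under the single-carrier constraint, hardness results and approximation algorithms for per-timeslot objectives appear in~\cite{Lee,AZ,Yang}, and the local-ratio method gives a factor $1/2$ for general profits~\cite{BarNoy}. Such a guarantee allows a constant fraction of the weight to go unserved however large $r$ is. We need a fraction of order $1/r^2$.

A single timeslot of our problem is a max-min division with connected pieces, which Aumann, Dombb and Hassidim~\cite{ADH} proved hard to approximate within any factor below two; see also~\cite{ABKR}. Our subject is how the shortfalls of successive timeslots accumulate in queues. The closest work in that respect is by Shah, Tse and Tsitsiklis~\cite{STT}. They show that low delay and low complexity are incompatible under general interference constraints, and we follow them in using a scheduler as a subroutine for a hard problem. We know of no earlier matching bounds on the tradeoff between buffer size and spare capacity for polynomial-time single-carrier scheduling.

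Several of our tools are borrowed. The linear program is a pairwise lift in the style of Sherali and Adams~\cite{SA}, and we derandomize its rounding by conditional expectations~\cite{Rag}. Exponential weights are standard in load balancing~\cite{Aspnes}. Placing short intervals inside long ones that encode conflicting choices, and doing so in layers, is an idea used by Chuzhoy and Naor~\cite{CN} for machine minimization.

\section{System Model}

Time is slotted. There are $n$ queues (users) and $m$ linearly ordered servers (sub-bands). The integers $M\ge2$ and $K\ge1$ are constants. Table~\ref{tbl} lists the notation.

\begin{table}[ht]
\caption{Notation}\label{tbl}
\begin{tabular}{lp{2.6in}}
$A_i(t)$ & Arrivals to user $i$ in timeslot $t$, in $\{0,\dots,M\}$\\
$X_{ij}(t)$ & Rate of server $j$ for user $i$, in $\{0,\dots,K\}$\\
$Q_i(t)$ & Backlog of user $i$ after timeslot $t$\\
$\hat Q(t)$ & $\max_iQ_i(t)$\\
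$r$ & Over-provision factor, a positive integer\\
$\kappa$, $\beta$ & $\kappa=\lfloor rM/(2M+K)\rfloor$ and $\beta=\kappa^2/20$\\
$a^+$ & $\max(a,0)$
\end{tabular}
\end{table}

An \emph{allocation} gives the users pairwise disjoint, possibly empty, intervals of servers $I_1,\dots,I_n$. It \emph{offers} user $i$ the amount $\sum_{j\in I_i}X_{ij}$. The queues start empty and obey
\[
Q_i(t)=\Big(Q_i(t-1)+A_i(t)-\sum_{j\in I_i(t)}X_{ij}(t)\Big)^+ .
\]

\begin{defn}
A matrix $X$ is \emph{$r$-provisioned} if some allocation offers every user at least $rM$ packets. \hfill$\diamond$
\end{defn}

Thus $1/r$ bounds the peak load relative to what the channel can deliver without delay, in the spirit of the delay-limited capacity of~\cite{HT}. A matrix is \emph{ON-OFF} if its entries are $0$ or $1$.

\textbf{Policies:} In timeslot $t$, a \emph{polynomial policy} reads $r$, $Q(t-1)$, $A(t)$, $X(t)$ and a memory of $\mathrm{poly}(n,m)$ bits, initially empty. It outputs an allocation and updates its memory, in time polynomial in $n$, $m$ and $\hat Q(t-1)$.

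\textbf{Worst-case objective:} The \emph{buffer requirement} $B_\pi(n,r)$ of a deterministic policy $\pi$ is the supremum of $\hat Q(t)$ over all $m$, all $t$, all arrival sequences and all sequences of $r$-provisioned matrices. The \emph{exhaustive policy} uses an allocation offering everyone $rM$ packets whenever one exists. Its buffer requirement is $0$.

\textbf{Stochastic objective:} Here the arrivals are i.i.d.\ across users and timeslots, with a fixed law satisfying $p_M:=\probb(A_i(t)=M)>0$. The matrices $X(t)$ are i.i.d.\ across timeslots and independent of the arrivals. The entries of one matrix may be arbitrarily dependent. For $J>0$, a sequence of channel laws indexed by $n$ is \emph{$(r,J)$-reliable} if
\[
\probb\big(X(t)\text{ is not $r$-provisioned}\big)\le e^{-nJ}.
\]
For an integer $b\ge0$, the rate function of a policy is
\[
\I(b)=\liminf_{n\to\infty}\frac{-1}{n}\log\Big(\limsup_{t\to\infty}\probb(\hat Q(t)>b)\Big).
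\]
This is the objective of~\cite{BS} whenever the queues converge to a stationary law.

\section{Computational Hardness}

Our first result says that a polynomial policy can be made to fall behind by a full burst of $M$ packets for each factor of order $r^2$ in the number of users.

\begin{thm}\label{online}
There is a constant $C>1$, depending only on $M$, with the following property. Fix $\epsilon\in(0,1)$ and a polynomial-time computable $r=r(n)\in\{1,\dots,n\}$. Unless P${}={}$NP, every deterministic polynomial policy $\pi$ satisfies
\[
B_\pi(n,r)\ge M\left\lfloor\frac{(1-\epsilon)\log n}{\log(Cr^2)}\right\rfloor
\]
for infinitely many $n$. This holds even for ON-OFF channels with $m=3rMn$ servers.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:online}.\end{IEEEproof}

The proof encodes a formula in the channel. The scheduler must either give little service to some users who have long intervals, or give none to some users who lie inside those intervals. A pipeline of such encodings turns either outcome into growth of the backlog.

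The bad channel sequence in Theorem~\ref{online} depends on the policy. Almost the same bound holds when the whole sequence is announced beforehand.

\begin{defn}[Planning problem (PP)]
Fix an integer $T\ge1$ and a rational $\gamma>0$. Given ON-OFF matrices $X(1),\dots,X(T)$ for $n$ users, distinguish between two cases:
\begin{enumerate}
\item Every $X(t)$ is $\lceil n^\gamma\rceil$-provisioned.
\item For every sequence of allocations, some user is offered at most one packet in each of the $T$ timeslots. \hfill$\diamond$
\end{enumerate}
\end{defn}

\begin{thm}\label{offline}
The problem (PP) is NP-hard if $\gamma<1/(2T)$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:offline}.\end{IEEEproof}

With $M$ arrivals per user and timeslot, the second case forces a backlog of at least $(M-1)T$. Unless P${}={}$NP, no polynomial-time planner can therefore guarantee less on $\lceil n^\gamma\rceil$-provisioned channels.

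\section{The Weigh-and-serve Algorithm}

The WS algorithm calls a one-timeslot routine, which we describe first. Assume $\kappa\ge1$.

An \emph{option} of user $i$ is a pair $o=(i,I)$, where the interval $I$ offers $i$ at least $rM$ packets. We write $j\in o$ for $j\in I$, and $\Op_i$ for the set of options of $i$. Scan $I$ from the left, cutting whenever the current segment offers at least $2M$ packets. Each segment offers fewer than $2M+K$, so at least $\kappa$ segments are completed. The first $\kappa$ are the \emph{pieces} of $o$. The \emph{head} of a piece is its leftmost server.

We use a linear program with variables $y(o,o')=y(o',o)\ge0$ for all pairs of options. Writing $x(o)=y(o,o)$, its constraints are
\begin{align}
\sum_{o\in\Op_i}x(o)&=1 &&\text{for all users }i,\label{lp1}\\
\sum_{o'\in\Op_i}y(o,o')&=x(o) &&\text{for all $o$ and users }i,\label{lp2}\\
\sum_{o'\ni j}y(o,o')&\le x(o) &&\text{for all $o$ and servers }j.\label{lp3}
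\end{align}
It is feasible if $X$ is $r$-provisioned: fix a witnessing allocation, and let $y(o,o')$ indicate that it uses both $o$ and $o'$.

\smallskip\hrule\smallskip
\noindent\textbf{Draw-and-repair (DR) algorithm:}\\
\textbf{Input:} A matrix $X$ and weights $w_1,\dots,w_n\ge0$.\\
\textbf{Steps:}
\begin{enumerate}
\item Solve (\ref{lp1})--(\ref{lp3}). If there is no solution, allocate nothing and stop.
\item Independently for each user $i$, draw $o_i\in\Op_i$ with probability $x(o_i)$, and a uniformly random piece $P_i$ of $o_i$. This is the \emph{first piece} of $i$. Call its head $h_i$.
\item For each ordered pair $i\ne k$, draw $o_{ik}\in\Op_k$ with probability $y(o_i,o_{ik})/x(o_i)$, and a uniformly random piece $P_{ik}$ of $o_{ik}$. These draws are independent given step~2. The piece $P_{ik}$ is a \emph{backup}, and it belongs to user $k$.
\item Declare every first piece \emph{live}. Declare $P_{ik}$ live if $h_k\in P_i$.
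\item Call a live piece \emph{clear} if its head lies in no live piece of another user. Give each user one of its clear pieces, if it has any.
\end{enumerate}
\textbf{Output:} The resulting allocation. \hfill$\diamond$
\smallskip\hrule\smallskip

The output is an allocation, because of any two intersecting intervals, one contains the head of the other. The weights are used only to make the draws deterministic.

\begin{lem}\label{dr}
If $X$ is $r$-provisioned, the draws of the DR algorithm can be fixed in deterministic polynomial time so that the users offered fewer than $2M$ packets have total weight at most $(5/\kappa^2)\sum_iw_i$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:dr}.\end{IEEEproof}

Informally, a first piece is obstructed with probability at most $1/\kappa$. Its backup is drawn conditionally on the obstructing option, and so avoids it. A user therefore fails only after two separate collisions.

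\smallskip\hrule\smallskip
\noindent\textbf{Weigh-and-serve (WS) algorithm:}\\
\textbf{Input:} The backlogs $Q(t-1)$ and the matrix $X(t)$.\\
\textbf{Steps:}
\begin{enumerate}
\item Set $w_i=\beta^{\lceil Q_i(t-1)/M\rceil}$ for each user $i$.
\item Run the deterministic DR algorithm on $X(t)$ and $w$.
\end{enumerate}
\textbf{Output:} The allocation returned by DR. \hfill$\diamond$
\smallskip\hrule\smallskip

The algorithm needs $M$, $K$ and $r$, but no statistics and no memory. The weights have $O((1+\hat Q(t-1))\log r)$ bits, so WS is a polynomial policy.

\begin{thm}\label{ws}
If $r\ge18+9K/M$, then for every $n$,
\[
B_{\mathrm{WS}}(n,r)\le M\left\lfloor\frac{\log(2n)}{\log(\kappa^2/20)}\right\rfloor .
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:ws}.\end{IEEEproof}

Call $\gamma$ \emph{regular} if it is a rational in $(0,1)$ and $1/(2\gamma)$ is not an integer.

\begin{cor}\label{law}
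Assume P${}\ne{}$NP, and let $r(n)$ be computable in polynomial time. The best buffer requirement that a deterministic polynomial policy can guarantee for all large $n$ is
\begin{enumerate}
\item exactly $M\lfloor1/(2\gamma)\rfloor$, if $r=\lceil n^\gamma\rceil$ with $\gamma$ regular;
\item $(1+o(1))M\log n/(2\log r)$, if $r\to\infty$ and $r=n^{o(1)}$;
\item $\Theta(\log n)$, if $r\ge18+9K/M$ is a constant.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Both $\log(Cr^2)$ and $\log(\kappa^2/20)$ equal $2\log r+O(1)$. In case~1, the quantities inside the floors in Theorems~\ref{online} and~\ref{ws} tend to $(1-\epsilon)/(2\gamma)$ and $1/(2\gamma)$. For small $\epsilon$, these lie strictly between the same consecutive integers. In case~2, both quantities tend to infinity, and $\epsilon$ is arbitrary. Case~3 is immediate.
\end{IEEEproof}

We now turn to the steady state. Its lower bound needs a separate argument, since a policy with memory could spread a long computation over many timeslots.

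\begin{thm}\label{rate}
Fix $J>0$ and a regular $\gamma$. Let $r=\lceil n^\gamma\rceil$ and $T=\lfloor1/(2\gamma)\rfloor$. For an integer $b\ge0$, put $\bar b=\lfloor b/M\rfloor+1$.
\begin{enumerate}
\item[(a)] For every $(r,J)$-reliable sequence of channel laws, the exhaustive policy has $\I(b)\ge\bar bJ$, and WS has
\[\I(b)\ge(\bar b-T)^+J.\]
\item[(b)] There is an $(r,J)$-reliable sequence of ON-OFF channel laws, with $m=3rMn$, under which every policy has $\I(b)\le\bar bJ$. Under the same laws, unless NP${}\subseteq{}$P/poly, every polynomial policy, randomized or not, has
\[\I(b)\le(\bar b-T)^+J.\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:rate}.\end{IEEEproof}

In the worst case, then, the first $MT$ packets of buffer pay for computation, and only the remainder protects against outages.

\section{Extensions}

(i)~\textbf{Packet delay:} Corollary~\ref{law}, divided by $M$, also gives the best guaranteed delay, counted as departure timeslot minus arrival timeslot. For the upper bound, pad the arrivals with dummy packets to exactly $M$ per timeslot, run WS on the padded queues, and serve each queue in order of arrival. A backlog of at most $MT$ then contains only packets from the last $T$ timeslots, so no delay exceeds $T$. Conversely, a backlog of at least $MT$ after timeslot $t$, with $T\ge1$, contains a packet that arrived by timeslot $t-T+1$. Its delay is at least $T$.

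(ii)~\textbf{Clustered SCFDMA:} Let each user hold up to $c$ intervals, both in the policy and in the definition of $r$-provisioned.

Suppose $c<M$. Then Corollary~\ref{law} and Theorem~\ref{rate} hold with the same values, except that the constant $r$ in case~3 must be at least $c\lceil18+9K/M\rceil$. For the upper bounds on backlog, one of a user's $c$ intervals offers at least $rM/c$ packets. We can therefore run WS with $\lfloor r/c\rfloor$ in place of $r$, and still $\kappa=\Theta(r)$. For the lower bounds, the construction in Appendix~\ref{app:online} is proved for every $c<M$.

Suppose $c\ge M$, which includes OFDMA, and let $r\ge K$. A witnessing allocation gives each user at least $M$ servers of nonzero rate. A bipartite matching with $M$ copies of each user therefore finds $M$ such servers for everyone. These form at most $c$ intervals per user, and all queues stay empty.

\section{Conclusions}

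For bounded arrivals and rates, and under standard complexity assumptions, we found the worst-case buffer, delay and rate function that polynomial-time single-carrier scheduling can guarantee. When $r$ is a regular power of $n$, the answers are exact.

The results have limits. The hard channels are strongly dependent across users, so our lower bounds do not apply to the i.i.d.\ channels of~\cite{BS}. The WS algorithm solves a large linear program, and we have not simulated it. We have not settled integer values of $1/(2\gamma)$, small constant values of $r$, or the factor $1-1/M$ that advance knowledge of the channel might save.

\appendices

\section{Proof of Theorem~\ref{online}}\label{app:online}

We use the following form of the PCP theorem~\cite{ALMSS}, due to Feige~\cite{Feige}. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. There is a constant $\eta\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas from \emph{far} ones, in which no assignment satisfies more than a fraction $1-\eta$ of the clauses. Below, $\varphi$ is such a formula with $N$ clauses.

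In this appendix the policy may give each user up to $c$ intervals, where $1\le c<M$. The theorem is the case $c=1$.

\medskip\noindent\textbf{Blocks and combs:} Let $R=rM$. A \emph{block} of a user is a run of $R$ servers that are ON for that user alone. A \emph{comb} of a user is a run of servers of the form
\[
\text{tooth},\ \text{cell},\ \text{tooth},\ \text{cell},\ \dots,\ \text{tooth},\ \text{cell},
\]
with $R$ teeth and $R$ cells. A tooth is one server that is ON for that user alone. A cell is a concatenation of zero or more blocks of other users. Distinct combs are disjoint.

In a given timeslot each user has one of three roles. A \emph{wide} user owns only combs. A \emph{narrow} user owns two blocks, both inside cells. An \emph{idle} user owns one block outside all combs. All other rates are zero.

\medskip\noindent\textbf{Property~1:} A wide user that is offered more than $c$ packets holds an entire cell of one of its combs.

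\noindent\textbf{Proof:} One of its intervals contains two of its teeth. That interval contains the cell that follows the left tooth. \hfill$\spadesuit$

\medskip\noindent\textbf{The gadget:} Create one wide user for each clause of $\varphi$, with one comb for each of its three literals. Two combs \emph{conflict} if their literals are complementary. Each comb conflicts with at most four others, so there are at most $6N$ conflicting pairs.

For each conflicting pair, and each choice of one cell from each of the two combs, create a narrow user with one block in each chosen cell. There are at most $6NR^2$ narrow users. A wide user is \emph{starved} if it is offered at most $c$ packets. A narrow user is starved if it is offered none.

\medskip\noindent\textbf{Property~2:} If $\varphi$ is satisfiable, every user of the gadget can be offered $R$ packets, using one interval each.

\noindent\textbf{Proof:} Fix a satisfying assignment and give each wide user the whole comb of one true literal. Of two conflicting combs, at least one is unused. Each narrow user takes a block in an unused comb. \hfill$\spadesuit$

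\medskip\noindent\textbf{Property~3:} If $\varphi$ is far, every allocation starves at least $\eta N$ users of the gadget.

\noindent\textbf{Proof:} Let $s_1$ wide users and $s_2$ narrow users be starved. By Property~1, each of the other $N-s_1$ wide users holds one of its cells. Mark one such cell, and its comb, for each of them.

If two marked combs conflict, the narrow user of the two marked cells is starved. Different conflicts give different narrow users, so there are at most $s_2$ conflicts among marked combs. Delete one comb from each conflict. The remaining literals are consistent and satisfy at least $N-s_1-s_2$ clauses. Hence $s_1+s_2\ge\eta N$. \hfill$\spadesuit$

\medskip\noindent\textbf{The pipeline:} Fix $T\ge1$ and let $a=\lceil1/\eta\rceil\ge2$. Set $n_{MT}=N$, and for $0\le\ell<MT$ set
\[
n_\ell=\begin{cases}7aMR^2\,n_{\ell+1}&\text{if $M$ divides $\ell$},\\ a\,n_{\ell+1}&\text{otherwise.}\end{cases}
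\]
With $C=7M^3a^M$, we have
\begin{equation}\label{size}
n_0=N(Cr^2)^T,\qquad \sum_{\ell\ge1}n_\ell\le n_0 .
\end{equation}

Suppose $2n_0\le n$. The first $2n_0$ users form the \emph{pool}, and each of them receives $M$ packets in every timeslot. The pipeline runs against a given policy for $MT$ timeslots. Before its $t$-th timeslot it holds disjoint subsets $S_0,\dots,S_{t-1}$ of the pool, with
\begin{equation}\label{inv}
|S_\ell|=n_\ell,\qquad Q_i\ge\ell\ \text{ for all }i\in S_\ell .
\end{equation}
Initially $S_0$ consists of the first $n_0$ users. The $t$-th timeslot proceeds as follows.

\begin{enumerate}
\item For $\ell=1,\dots,t$, form \emph{family $\ell$}, which consists of $an_\ell/N$ copies of the gadget. Take its wide users from $S_{\ell-1}$ and its narrow users from $S_{M\lfloor(\ell-1)/M\rfloor}$. No user is taken twice. All remaining users are idle.
\item Lay out the copies and the idle users' blocks on disjoint servers. Present this matrix to the policy and observe its allocation.
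\item If some family $\ell$ has fewer than $n_\ell$ starved users, the pipeline \emph{halts}. Otherwise, let the new $S_\ell$ be the first $n_\ell$ starved users of family $\ell$, for $1\le\ell\le t$. Let the new $S_0$ be the first $n_0$ other users of the pool.
\end{enumerate}

We check that step~1 has enough users. If $M$ does not divide $\ell$, then $S_\ell$ supplies only $an_{\ell+1}=n_\ell$ users. If $M$ divides $\ell$, it supplies at most
\[
an_{\ell+1}+6aR^2(n_{\ell+1}+\dots+n_{\ell+M})\le7aMR^2n_{\ell+1}=n_\ell .
\]
In step~2, each user is ON at no more than $3R$ servers, so we can pad the matrix to $m=3rMn$ columns. In step~3, the new $S_0$ exists by~(\ref{size}).

We next check~(\ref{inv}). A starved wide user of family $\ell$ ends the timeslot with backlog at least $\ell-1+M-c\ge\ell$. A starved narrow user ends it with backlog at least $M\lfloor(\ell-1)/M\rfloor+M\ge\ell$. Together with Properties~2 and~3, and since $\eta a\ge1$, this proves the following.

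\medskip\noindent\textbf{Property~4:} The following hold for any initial backlogs and any arrivals outside the pool.
\begin{enumerate}
\item If $\varphi$ is satisfiable, every matrix presented is $r$-provisioned.
\item If $\varphi$ is far, the pipeline does not halt.
\item If the pipeline does not halt, some pool user ends with backlog at least $MT$.
\end{enumerate}

\medskip\noindent\textbf{Reduction:} Decreasing $\epsilon$ only strengthens the theorem, so take $\epsilon$ rational. Let $T=\lfloor(1-\epsilon)\log n/\log(Cr^2)\rfloor$. Suppose that $B_\pi(n,r)<MT$ for all large $n$. In particular, $T\ge1$ for those $n$.

Given $\varphi$, choose a large $n\ge(2N)^{1/\epsilon}$ that is polynomial in $N$. By~(\ref{size}), $2n_0\le2Nn^{1-\epsilon}\le n$. Run the pipeline against $\pi$ from empty queues, with $M$ arrivals to every user. It lasts $O(\log n)$ timeslots and takes polynomial time.

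If $\varphi$ is far, the pipeline does not halt. If $\varphi$ is satisfiable, every backlog stays below $MT$, so it must halt. Hence P${}={}$NP.

\section{Proof of Theorem~\ref{offline}}\label{app:offline}

We use blocks and combs as in Appendix~\ref{app:online}, with $c=1$. We first amplify the gap by a standard product. Choose a constant $d\ge1$ with $(1-\eta)^d<1/T$, and let $V$ be the set of $d$-tuples of clauses of $\varphi$. A \emph{label} of $v\in V$ picks one literal from each of its clauses, with no two complementary. Labels of distinct tuples \emph{conflict} if they contain complementary literals.

If $\varphi$ is satisfiable, all of $V$ can be labeled without conflict. Conversely, a conflict-free labeling of a set $V'\subseteq V$ gives an assignment that satisfies every clause appearing in $V'$. If $\varphi$ is far, this forces
\begin{equation}\label{dense}
|V'|\le(1-\eta)^d|V|<|V|/T .
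\end{equation}

\noindent\textbf{Reduction:} A \emph{clash} consists of two distinct tuples, conflicting labels for them, and a cell index in $\{1,\dots,R\}$ for each. A \emph{history} is a sequence
\[
\nu=((\tau_1,e_1),\dots,(\tau_s,e_s)),\qquad0\le s\le T,
\]
where the $\tau$'s are distinct timeslots and the $e$'s are clashes. The timeslots $\tau_1,\dots,\tau_s$ are \emph{closed} for $\nu$, and the others are \emph{open}. Create a user $(\nu,v)$ for each history $\nu$ and each $v\in V$. Its role in timeslot $\tau$ is as follows.
\begin{enumerate}
\item If $\tau$ is open for $\nu$, the user is wide, with one comb for each label of $v$.
\item If $\tau=\tau_k$, let $\nu'$ be the prefix of $\nu$ of length $k-1$. Then $\tau$ is open for $\nu'$, so $e_k$ names two cells in the combs of two users with history $\nu'$. The user $(\nu,v)$ is narrow, with one block in each of these cells.
\end{enumerate}

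A history has at most $T(|V|3^drM)^2$ one-step extensions. The number of users is therefore at most $Gr^{2T}$, where $G=2|V|(T|V|^29^dM^2)^T$ is polynomial in $N$. Take
\[
n=\big\lceil(4^TG)^{1/(1-2\gamma T)}\big\rceil,\qquad r=\lceil n^\gamma\rceil\le2n^\gamma .
\]
Then $Gr^{2T}\le n$. Add idle users to reach $n$, and pad the matrices to a common width. The construction takes polynomial time.

\medskip\noindent\textbf{Satisfiable case:} Fix a conflict-free labeling of $V$. In each timeslot, give every wide user $(\nu,v)$ the comb of the label of $v$. The two blocks of a narrow user lie in combs with conflicting labels, so one block is free. Every matrix is thus $r$-provisioned.

\medskip\noindent\textbf{Far case:} Suppose that every user is offered at least two packets in some timeslot. Call $\nu$ \emph{realized} if, for each $k$, both cells named by $e_k$ are held by the owners of their combs in timeslot $\tau_k$. The empty history is realized. A user whose history is realized is offered nothing in its closed timeslots.

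Let $\nu$ be realized and of length less than $T$. By Property~1, each user $(\nu,v)$ holds one of its own cells in some open timeslot. Some timeslot $\tau$ works for at least $|V|/T$ of these users. Choose one held cell for each of them. By~(\ref{dense}), two of the corresponding labels conflict. This gives a clash $e$, and appending $(\tau,e)$ to $\nu$ gives a realized history.

By induction, some history of length $T$ is realized. Its users are offered nothing in any timeslot, a contradiction. So the second case of (PP) holds.

\section{Proof of Lemma~\ref{dr}}\label{app:dr}

Sum~(\ref{lp3}) over $o\in\Op_1$. By symmetry, (\ref{lp2}) and~(\ref{lp1}), this gives
\begin{equation}\label{load}
\sum_{o'\ni j}x(o')\le1\quad\text{for every server }j .
\end{equation}
If distinct options $o,o'$ share a server, then~(\ref{lp3}) gives $y(o,o)+y(o,o')\le x(o)$, so $y(o,o')=0$. Hence $P_{ik}$ is always disjoint from $P_i$. Also, a server of an option lies in a random piece of that option with probability at most $1/\kappa$.

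Say that the draws $(o_i,P_i)$ and $(o_{il},P_{il})$, $l\ne i$, are \emph{generated by} $i$. Draws generated by different users are independent.

\medskip\noindent\textbf{Step~1: Live backups are sparse.} Let $F$ be a set of users, and condition on any of the draws that they generate. We claim that for any server $j$, the expected number of live backups $P_{il}$ with $i\notin F$ and $j\in P_{il}$ is at most $1/\kappa^2$.

Fix $l$. For $i\notin F\cup\{l\}$, the draws generated by $i$ are independent of the conditioning and of $h_l$ together. Given $h_l=h$, the probability that $h\in P_i$ and $j\in P_{il}$ is therefore at most
\[
\frac1{\kappa^2}\sum_{o\in\Op_i,\ o\ni h}\ \ \sum_{o'\in\Op_l,\ o'\ni j}y(o,o').
\]
Sum over $i$, and apply~(\ref{lp3}) to the option $o'$ and the server $h$. The result is at most $\kappa^{-2}\sum_{o'\in\Op_l,\,o'\ni j}x(o')$, whatever $h$ is. Summing over $l$ and using~(\ref{load}) proves the claim.

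\medskip\noindent\textbf{Step~2: The failure probability.} Fix a user $k$. Let $U_k$ count the live backups of other users that contain $h_k$. Let $W_k$ count the pairs $(i,P)$ such that $P_{ik}$ is live, $P$ is a live piece of a user other than $k$, and $P$ contains the head of $P_{ik}$.

If $U_k+W_k=0$, then $k$ has a clear piece. Indeed, if $h_k$ lies in no other user's first piece, then $P_k$ is clear. Otherwise some $P_{ik}$ is live, and it is clear.

The backups $P_{kl}$ avoid $P_k$. Step~1 with $F=\{k\}$ and $j=h_k$ therefore gives $\mathbb E U_k\le1/\kappa^2$.

For $W_k$, fix $i\ne k$. Condition on $(o_k,P_k)$, $(o_i,P_i)$ and $(o_{ik},P_{ik})$. This determines whether $P_{ik}$ is live, and it determines the head $j$ of $P_{ik}$. The expected number of live pieces of users other than $k$ that contain $j$ has three parts.
\begin{enumerate}
\item First pieces. The piece $P_i$ avoids $j$. Those of users outside $\{i,k\}$ contribute at most $1/\kappa$, by~(\ref{load}).
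\item Backups generated by $i$ or $k$. The backups $P_{il}$ with $l\ne k$ contribute at most $\kappa^{-1}\sum_{o'\ni j}y(o_i,o')/x(o_i)\le1/\kappa$, by~(\ref{lp3}). The same bound holds for the backups $P_{kl}$.
\item All other live backups. These contribute at most $1/\kappa^2$, by Step~1 with $F=\{i,k\}$.
\end{enumerate}
The total is at most $4/\kappa$. By~(\ref{load}), $\sum_{i\ne k}\probb(h_k\in P_i)\le1/\kappa$. Hence $\mathbb EW_k\le4/\kappa^2$.

\medskip\noindent\textbf{Step~3: Derandomization.} The weight of the users without a clear piece is at most $Y=\sum_kw_k(U_k+W_k)$, and $\mathbb EY\le(5/\kappa^2)\sum_kw_k$.

The variable $Y$ is a weighted sum of $O(n^4)$ indicators. Each involves at most four draws from step~2 of the algorithm and two from step~3, counting the draws on which the latter are conditioned. Each draw has at most $m^3$ outcomes. Fix the draws one at a time, those of step~2 first, always choosing an outcome of positive probability that does not increase the conditional expectation of $Y$. These expectations can be computed by enumeration in polynomial time.

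The linear program has $O(n^2m^4)$ variables and is also solved in polynomial time. Every piece offers at least $2M$ packets, so the lemma follows.

\section{Proof of Theorem~\ref{ws}}\label{app:ws}

The hypothesis gives $\kappa\ge9$, so $\beta\ge4$. Let $z_i(t)=\lceil Q_i(t)/M\rceil$ and $\Phi(t)=\sum_i\beta^{z_i(t)}$. The weights used in timeslot $t$ sum to $\Phi(t-1)$.

A user that is offered at least $2M$ packets has $z_i(t)\le(z_i(t-1)-1)^+$, and so $\beta^{z_i(t)}\le1+w_i/\beta$. Every user has $\beta^{z_i(t)}\le\beta w_i$. If $X(t)$ is $r$-provisioned, Lemma~\ref{dr} gives
\begin{equation}\label{drift}
\Phi(t)\le n+\Big(\frac1\beta+\frac{5\beta}{\kappa^2}\Big)\Phi(t-1)\le n+\frac{\Phi(t-1)}2 .
\end{equation}
Since $\Phi(0)=n$, induction gives $\Phi(t)\le2n$. The integer $z_i(t)$ is thus at most $\log(2n)/\log\beta$, and $Q_i(t)\le Mz_i(t)$.

\section{Proof of Theorem~\ref{rate}}\label{app:rate}

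Call a timeslot \emph{bad} if its matrix is not $r$-provisioned, and \emph{good} otherwise. Put $h=(\bar b-T)^+$. Throughout, $n$ is large.

\medskip\noindent\textbf{Step~1: A tail bound.} Let $L,k\ge1$ be integers. Let $Z$ be a nonnegative process with $Z(0)=0$. Suppose that $Z(t)\le Z(t-1)+1$ in bad timeslots, and $Z(t)\le(Z(t-1)-1/L)^+$ in good ones. We claim that for all $t$,
\begin{equation}\label{tail}
\probb(Z(t)>k-1)\le\sum_{s\ge k}\big(e(L+1)e^{-nJ}\big)^s .
\end{equation}

Suppose $Z(t)>k-1$, and let $s$ bad and $g$ good timeslots have passed since $Z$ was last zero. Then $k-1<Z(t)\le s-g/L$, so $s\ge k$ and $g<Ls$. The last $(L+1)s$ timeslots therefore include $s$ bad ones. This has probability at most
\[
\binom{(L+1)s}{s}e^{-nJs}\le\big(e(L+1)e^{-nJ}\big)^s,
\]
which proves~(\ref{tail}). For $L=O(\log n)$, its right side is $e^{-nkJ+o(n)}$.

\medskip\noindent\textbf{Step~2: Part (a).} For the exhaustive policy, take $Z=\lceil\hat Q/M\rceil$, $L=1$ and $k=\bar b$. This is valid because $r\ge2$, and $\hat Q>b$ implies $Z\ge\bar b$.

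For WS, we may assume $h\ge1$. Take $Z=(\log_\beta(\Phi/4n))^+$. A bad timeslot multiplies $\Phi$ by at most $\beta$. In a good timeslot, (\ref{drift}) gives $\Phi(t)\le\frac34\max(\Phi(t-1),4n)$. So Step~1 applies with $L=\lceil\log\beta/\log(4/3)\rceil=O(\log n)$.

Since $\beta=\Theta(n^{2\gamma})$ and $2\gamma(T+1)>1$, we have $\beta^{T+1}>4n$. If $\hat Q(t)>b$, then $\Phi(t)\ge\beta^{\bar b}$, and hence $Z(t)>\bar b-T-1=h-1$. Now apply~(\ref{tail}) with $k=h$.

\medskip\noindent\textbf{Step~3: The channel law for part (b).} Since $\gamma$ is regular, $2\gamma T<1$. Choose $\epsilon>0$ with $2\gamma T+2\epsilon<1$, and put $n'=\lceil n^{1-\epsilon}\rceil$. Call a formula \emph{small} if it has at most $n^\epsilon$ clauses, with its variables numbered consecutively. There are $e^{O(n^\epsilon\log n)}$ small formulas. By~(\ref{size}), the pipeline for a small formula, with this $T$, has its pool among the first $n'$ users.

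Let $\Hh_n$ consist of the matrix in which all users are idle and, if $T\ge1$, every matrix that the pipeline can present for a small satisfiable formula. Such a matrix is determined by the formula, the index of the timeslot, and the list of at most $n'$ users who fill the wide and narrow roles. Therefore
\[
|\Hh_n|\le e^{O(n^{1-\epsilon}\log n)}=e^{o(n)} .
\]
Let $X(t)$ be the zero matrix with probability $e^{-nJ}$, and uniform on $\Hh_n$ otherwise. By Property~4, these laws are $(r,J)$-reliable. They depend on neither the policy nor $b$.

With probability $(p_Me^{-nJ})^{\bar b}$, a given run of $\bar b$ timeslots has only zero matrices, with $M$ arrivals to user~1 in each. The backlog then exceeds $b$. So every policy has $\I(b)\le\bar bJ$. This also finishes the case $T=0$, and we now assume $T\ge1$.

\medskip\noindent\textbf{Step~4: Every state fails on some formula.} Fix a polynomial policy and $b$. A \emph{state} consists of a memory content and a backlog vector with all entries at most $b$. Run the pipeline from a state $\sigma$, giving $M$ arrivals per timeslot to each of the first $n'$ users. The run is determined by $\sigma$, the formula, and a string $\omega$ that lists the policy's random bits and the arrivals to the other users. Both $\sigma$ and $\omega$ have polynomial length.

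Call $\sigma$ \emph{universal} if, for every small satisfiable formula, the pipeline halts with probability at least $1/2$ over $\omega$. Suppose that a universal state exists for every large $n$. We use Adleman's argument~\cite{Adleman}. By a union bound, there is a polynomially long list of strings $\omega$ such that every small satisfiable formula halts the pipeline for at least one of them. A far formula never halts it. With $\sigma$ and this list as advice, we can distinguish the two cases in polynomial time, so NP${}\subseteq{}$P/poly.

We may therefore assume that, for infinitely many $n$, no state is universal. For these $n$, each state $\sigma$ has a small satisfiable formula $\varphi_\sigma$ whose pipeline runs to completion with probability greater than $1/2$.

\medskip\noindent\textbf{Step~5: The overflow probability.} Fix such an $n$, and suppose the system is in state $\sigma$ after timeslot $t$. For each $\omega$ on which the pipeline for $\varphi_\sigma$ runs to completion, it prescribes $MT$ matrices from $\Hh_n$.

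Consider the event that the next $MT$ matrices are the prescribed ones, the following $h$ matrices are zero, and each of the first $n'$ users receives $M$ packets in all these timeslots. These matrices and arrivals are independent of $\sigma$ and $\omega$. Completion and this event therefore occur together with probability at least
\[
\delta_n=\frac12\left(\frac{1-e^{-nJ}}{|\Hh_n|}\right)^{MT}e^{-nJh}\,p_M^{\,n'(MT+h)}=e^{-nJh-o(n)} .
\]
In that case, by Property~4, some backlog reaches $M(T+h)\ge M\bar b>b$.

Write $u_t=\probb(\hat Q(t)>b)$. We have shown that $u_{t+MT+h}\ge(1-u_t)\delta_n$ for all $t$. Hence $\max(u_t,u_{t+MT+h})\ge\delta_n/2$, and so $\limsup_tu_t\ge\delta_n/2$. This holds for infinitely many $n$, which gives $\I(b)\le hJ$.

\end{document}
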